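# The Price of Zero-Shot Safety with Locally Accurate Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic sim-to-real methods penalize the states and actions at which the simulator is uncertain, in the hope that it only has to be accurate where a good policy goes. We determine how far this holds under a safety constraint. Suppose that dynamics, rewards and costs are Lipschitz, and that the Wasserstein uncertainty accumulated along the real optimal policy is at most $\varepsilon$. In the worst case, the best stationary policy that is safe without real data loses reward of order $1/\ln(1/\varepsilon)$. For time-dependent policies the loss is of order $\exp(-\sqrt{2\ln(1/\gamma)\ln(1/\varepsilon)})$, where $\gamma$ is the discount factor, and no amount of memory makes it polynomial in $\varepsilon$. Over a horizon of $H$ steps it is of order $\varepsilon^{1/H}$. The lower bounds hold even in regimes where the unconstrained loss is $O(\varepsilon)$. One entropy-regularized algorithm attains all the upper bounds.

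## 1 Introduction

Reinforcement learning agents that must respect safety constraints are usually trained in simulation, where mistakes are harmless. Simulators are rarely accurate everywhere: a legged robot may be well modeled while it walks and poorly modeled while it falls. It is therefore natural to steer the agent away from the poorly modeled regions.

SPiDR (As et al., 2025) does this by adding a state-action-dependent measure of Wasserstein model error to the cost of a constrained Markov decision process (CMDP). It performs well on hardware and comes with a safety theorem. That theorem does not bound the reward lost. It also assumes that *every* stationary policy has a Lipschitz value function. On a state space without isolated points, this forces all policies to have the same cost (Appendix A).

In this work, we place the regularity assumptions on the system instead, and ask: **if the simulator is accurate along the optimal policy, how much reward must be given up to be safe zero-shot?**

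The loss turns out to decay more slowly than any power of the simulator's error, because two requirements conflict. To stay where the simulator is accurate, a policy may have to react sharply to the state. To have a predictable cost, it must react smoothly.

**Our contribution.**

- We determine the worst-case loss up to constant factors for stationary policies, for time-dependent Markov policies, and for arbitrary policies over a finite horizon. For arbitrary policies over an infinite horizon, we determine it up to a constant in the exponent.
- We give an algorithm that attains these rates without assuming anything about value functions. Its guarantee does not depend on the dimension or size of the state space.
- We show that stationarity has a real cost. On Lipschitz systems, a clock improves the rate beyond every power of $1/\ln(1/\varepsilon)$.

## 2 Related Works

**Pessimism with local uncertainty.** Without constraints, penalizing uncertainty bounds the loss by the uncertainty along a single comparison policy (Yu et al., 2020; Jin et al., 2021). Wasserstein versions of such model-error bounds commonly assume a uniform Lipschitz constant for the value functions of the policy class (Yu et al., 2020; As et al., 2025; Dann et al., 2026). We show that, under a constraint, regularity of the system cannot replace this assumption at any polynomial rate.

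**Safety under model error.** Queeney et al. (2023) optimize against optimal-transport uncertainty sets. Wendl et al. (2026) and Vignola et al. (2026) prove safety and near-optimality under Gaussian process noise, with penalties or tightenings inversely proportional to the noise level. We assume no such noise, and our lower bounds apply to every algorithm, including exact robust optimization.

**Lipschitz and regularized control.** The propagation of Lipschitz constants through Bellman equations is classical (Hinderer, 2005; Asadi et al., 2018), and Wang and Blanchet (2026) study it in Wasserstein-robust control. For CMDPs, Dufour and Prieto-Rumeau (2013) approximate optimal values under Wasserstein regularity, while Saldi (2019) obtains feasible policies under total-variation continuity. Our algorithm uses entropy maximization under expectation constraints (Ziebart et al., 2010) and the smoothness of its dual (Ying et al., 2022). Its choice of pessimism is a pigeonhole argument over scales, in the spirit of the monotonicity trick of Struwe (1988). To our knowledge, the rates, the schedules that attain them and the lower-bound construction are new.

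## 3 Problem Setting

**Constrained Markov decision process.** The state space $\mathcal S$ is a complete separable metric space, with distance written $|s-s'|$. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. We are given a reward and a cost $r,c:\mathcal S\times\mathcal A\to[0,1]$, a discount $\gamma\in(0,1)$, an initial distribution and a budget $d$. For dynamics $p$, let $J_p(\pi)$ and $C_p(\pi)$ be the expected discounted sums of $r$ and $c$. The optimal value of the CMDP (Altman, 1999) is
$$J_p^\star=\sup\{J_p(\pi):C_p(\pi)\le d\}.$$
We write $\Pi^{\rm s}\subset\Pi^{\rm m}\subset\Pi^{\rm h}$ for the randomized stationary, time-dependent Markov and history-dependent policies.

**Safe sim-to-real transfer.** The agent knows a family of simulators $\{\hat p_\xi\}_{\xi\in\Xi}$ and an uncertainty function $u:\mathcal S\times\mathcal A\to[0,1]$. Let $D_W$ denote the 1-Wasserstein distance. A kernel $p$ is *$\ell$-Lipschitz* if $D_W(p(\cdot|s,a),p(\cdot|s',a))\le\ell|s-s'|$ for all $s,s',a$.

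**Assumption 3.1 (Lipschitz system).** There are constants $0<\kappa\le1\le\ell$ with $\gamma\ell<1$ such that $r$ and $c$ are 1-Lipschitz in the state, $u$ is $\kappa$-Lipschitz in the state, and every simulator is $\ell$-Lipschitz. The real dynamics belong to
$$\mathcal P=\Big\{p:\ p\text{ is }\ell\text{-Lipschitz and }\sup_{\xi}D_W(\hat p_\xi,p)(s,a)\le u(s,a)\text{ for all }s,a\Big\}.$$

Thus $u$ bounds the discrepancy that SPiDR's analysis penalizes. A policy is *zero-shot safe* if $C_p(\pi)\le d$ for every $p\in\mathcal P$. Throughout, we put $\Gamma=1/(1-\gamma\ell)\ge1/(1-\gamma)$.

**Local accuracy.** Let $U_p(\pi)$ be the expected discounted sum of $u$, and fix a margin $\zeta\in(0,1]$. We call $p\in\mathcal P$ *$\varepsilon$-covered* if its CMDP has an optimal policy $\pi^\star$ and a policy $\pi^-$ such that
$$U_p(\pi^\star)\le\varepsilon,\qquad U_p(\pi^-)\le\varepsilon,\qquad C_p(\pi^-)\le d-\zeta.$$
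The agent is not given these policies. The *price of zero-shot safety* for a class $\Pi$ is
$$\operatorname{Price}_\Pi(\varepsilon)=\sup_{\text{instances}}\ \inf_{\substack{\pi\in\Pi\\ \text{zero-shot safe}}}\ \sup_{p\ \varepsilon\text{-covered}}\big[J_p^\star-J_p(\pi)\big].$$
The first supremum ranges over instances that satisfy Assumption 3.1 and have at least one $\varepsilon$-covered kernel. The parameters $\gamma,\ell,\kappa,\zeta,|\mathcal A|$ are fixed, and implicit constants may depend on them.

## 4 The Price of Safe Zero-Shot Transfer

### 4.1 Limits of Local Accuracy

**Simulator error can be forced to grow.** Consider two states at distance $w$. Each has its own well-simulated action, and the other action has uncertainty of order $w$. The two actions have different costs. Suppose that the previous transition had uncertainty $e\ll w$.

If the policy chooses the well-simulated action in each state, its expected cost is uncertain by about $e/w$, and it must leave that much of the budget unused. If it treats the two states alike, the uncertainty grows from $e$ to $w$. The same choice can then arise at the next step, at a larger scale. The following theorem quantifies the outcome.

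**Theorem 4.1.** *As $\varepsilon\to0$:*

1. $\operatorname{Price}_{\Pi^{\rm s}}(\varepsilon)=\Theta\big(1/\ln(1/\varepsilon)\big)$.
2. $\operatorname{Price}_{\Pi^{\rm m}}(\varepsilon)=\Theta\big(\exp(-\sqrt{2\ln(1/\gamma)\ln(1/\varepsilon)})\big)$.
3. $\operatorname{Price}_{\Pi^{\rm h}}(\varepsilon)=\exp\big(-\Theta(\sqrt{\ln(1/\varepsilon)})\big)$.
4. *If all sums are truncated to $t<H$ for a fixed $H\ge2$, the price is $\Theta(\varepsilon^{1/H})$ for both $\Pi^{\rm m}$ and $\Pi^{\rm h}$. Here the constants may also depend on $H$.*

*The lower bounds hold on finite state spaces, with the real system among the simulators and with $u=\max_{\xi,\xi'}D_W(\hat p_\xi,\hat p_{\xi'})$.*

The proof is in Appendix B. We next describe the algorithm behind the upper bounds.

### 4.2 Algorithm Design

Fix one simulator $\hat p$. An average kernel $\mathbb E_{\xi\sim\mu}\hat p_\xi$ works equally well. Write $\hat J,\hat C,\hat U$ for values under $\hat p$, and let $\hat\varepsilon=2\Gamma\varepsilon$.

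**Scheduling pessimism and temperature.** The penalty at time $t$ must pay for the sensitivity of the value function at time $t+1$. A larger penalty, however, makes the optimizing policy more sensitive. We control this feedback with penalty weights $\omega_t$ and temperatures $\tau_t$. Together with numbers $\delta\in(0,1]$ and $R\ge1$, they form an *admissible schedule* if $\omega_t$ is nonincreasing, $\tau_t\ge1$ is nondecreasing, and
$$\omega_t\ge\max\{\tau_t,R/\delta\},\qquad \frac{\omega_{t+1}}{\tau_{t+1}}\le\delta\,\omega_t,\qquad \omega_0e^R\hat\varepsilon\le1.\tag{1}$$
For a Markov policy, define its weighted uncertainty and weighted entropy by
$$\hat U^\omega(\pi)=\mathbb E_{\hat p,\pi}\sum_t\gamma^t\omega_tu(s_t,a_t),\qquad \mathcal E(\pi)=\mathbb E_{\hat p,\pi}\sum_t\gamma^t\tau_t\ln\frac1{\pi_t(a_t|s_t)}.$$
Set
$$B=\ln|\mathcal A|\sum_t\gamma^t\tau_t,\qquad\beta=\frac{B+2}{R},\qquad\Delta=2\Gamma^3\delta\beta.$$
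Then $0\le\mathcal E\le B$. By (1), we also have $\hat\varepsilon\le\delta/R\le\Delta$.

**The algorithm.** We turn the reward into a second constraint and maximize penalized entropy. The overall pessimism $\lambda$ is chosen in simulation, together with the Lagrange multipliers.

> **Algorithm 1: Scheduled pessimism**
>
> 1. Compute the target $v=\sup\{\hat J(\pi):\pi\in\Pi^{\rm m},\ \hat C(\pi)\le d-2\Delta,\ \hat U(\pi)\le\hat\varepsilon\}$.
> 2. Over $\lambda\in[1,e^R]$ and $\theta_1,\theta_2\ge0$, minimize
> $$\Psi(\lambda,\theta)=\beta\ln\lambda+\max_{\pi\in\Pi^{\rm m}}\Big\{\mathcal E(\pi)-\lambda\hat U^\omega(\pi)+\theta_1\big(\hat J(\pi)-v+\Delta\big)+\theta_2\big(d-\Delta-\hat C(\pi)\big)\Big\}.$$
> 3. Return the softmax policy $\tilde\pi$ that attains the inner maximum at the minimizer (Lemma B.3).

The inner problem is ordinary entropy-regularized planning. The term $\beta\ln\lambda$ selects a scale at which the total penalty paid is at most $\beta$.

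### 4.3 Safety Guarantee

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, some kernel is $\varepsilon$-covered, the schedule is admissible and $\Delta\le\zeta/3$. Then Algorithm 1 is well defined and $\tilde\pi$ is zero-shot safe. For every $\varepsilon$-covered $p$,*
$$J_p(\tilde\pi)\ge J_p^\star-6\Gamma\Delta/\zeta.$$
*The same holds over a finite horizon. Over an infinite horizon, a constant schedule gives a stationary policy.*

A constant schedule attains part 1 of Theorem 4.1. For part 2, the pessimism falls and the temperature rises over the first $O(\sqrt{\ln(1/\varepsilon)})$ steps of the episode.

## 5 Discussion

**Is the constraint responsible for the slow rates?** Yes. The lower bounds hold for all parameter values allowed by Assumption 3.1, including those in the following adaptation of the argument of Yu et al. (2020).

**Proposition 5.1.** *Suppose that $\gamma(\ell+\kappa)<1$, and drop the constraint. There is a stationary policy $\tilde\pi$ such that $J_p(\tilde\pi)\ge J_p(\pi)-O(U_p(\pi))$ for all $p\in\mathcal P$ and all policies $\pi$.*

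**Does tolerating a small violation help?** No. Appendix B.4 bounds from below the sum of the reward loss and the largest violation among the simulators.

**Is high dimension needed?** No. The hard instances can be placed on the real line, or alternatively in a metric space of diameter one. They do rely on decisions at many small spatial scales, which process noise of a fixed size would blur. They are worst cases and do not contradict the empirical success of SPiDR.

## 6 Conclusions

On Lipschitz systems, accuracy along the optimal policy and one strictly safe policy suffices for safe, near-optimal transfer, but only at a subpolynomial rate. The best worst-case rates for stationary and Markov policies are attained by choosing pessimism and temperature together.

Two questions remain open. For history-dependent policies, our bounds place the exponent between $\sqrt{2\ln(1/\gamma)\ln(1/\varepsilon)}$ and $\sqrt{2\ln(1+2/\gamma)\ln(1/\varepsilon)}$, up to lower-order terms, and we do not know the correct constant. Our upper bounds also grow with $\ln|\mathcal A|$, so they leave continuous actions unresolved.

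# Appendix

## A Failure Modes of Unregularized Pessimism

We first explain why we do not adopt Assumption B.2 of As et al. (2025).

**Proposition A.1.** *Suppose that $\mathcal S$ has no isolated points and that every stationary policy has a continuous cost value function under $p$. Then all policies have the same cost under $p$.*

*Proof.* Fix a stationary policy $\pi$ and a pair $(x,a)$, and let $A=Q^\pi(x,a)-V^\pi(x)$ be the cost advantage. Let $\pi'$ play $a$ at $x$ and follow $\pi$ elsewhere. Telescoping gives $V^{\pi'}(s)-V^\pi(s)=A\,n(s)$, where $n(s)$ is the expected discounted number of visits to $x$ from $s$ under $\pi'$.

We have $n(x)\ge1$, while $n(s)\le\gamma n(x)$ for $s\ne x$. Continuity at $x$ therefore forces $A=0$. Since every advantage of $\pi$ vanishes, telescoping shows that every policy has value $V^\pi$. ∎

On a Lipschitz system, tuning the penalty weight alone does not suffice.

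**Example A.2.** Let $\varepsilon\le1/4$ and $\mathcal A=\{\pm1\}$. The initial state gives $r=c=1$. Under simulator $\xi\in[-1,1]$, it leads to $s_\sigma$ with probability $(1+\xi\sigma)/2$, for $\sigma=\pm1$. The states $s_\pm$ are at distance $\varepsilon$, and all other distances are 1. At $s_\sigma$,
$$c=\tfrac12+\tfrac a4,\qquad r=c-\varepsilon\mathbf 1\{a\ne\sigma\},$$
after which the episode ends in a state with zero reward and cost. Let $d=1+\gamma/2$, and randomize $\xi$ uniformly.

All simulators are within $\varepsilon$ of each other. When the real parameter is $\pm1$, SPiDR's Wasserstein penalty with weight $\lambda$ adds $\lambda\varepsilon$ at the initial state and nothing elsewhere. Writing $x_\sigma=\pi(1|s_\sigma)$, the penalized constraint is
$$x_++x_-\le1-4\lambda\varepsilon/\gamma.$$
If it is feasible, the solution is $x_-=0$ and $x_+=1-4\lambda\varepsilon/\gamma$.

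Under $\xi=1$, this policy has cost $d+\gamma/4-2\lambda\varepsilon$, so it is unsafe unless $\lambda\ge\gamma/(8\varepsilon)$. Under $\xi=-1$, it earns $1+\gamma/4$, while the feasible choice $x_-=1/2$ earns $d-\gamma\varepsilon/2$. The loss is thus at least $\gamma/8$ for every feasible $\lambda$, however small $\varepsilon$ is. This is consistent with the safety theorem of As et al., whose Lipschitz constant is at least $1/(2\varepsilon)$ here.

## B Proofs

### B.1 Preliminaries

We use a standard observation (Derman and Strauch, 1966). Suppose that a process satisfies $s_{t+1}\sim\hat p(\cdot|s_t,a_t)$ given its past. By induction on $t$, the Markov policy $\pi_t(a|s)=\mathbb P(a_t=a\mid s_t=s)$ reproduces the law of each pair $(s_t,a_t)$. In particular, mixtures of policies can be replaced by Markov policies.

The three lemmas below also hold over a finite horizon, with terminal value zero.

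**Lemma B.1 (Imitation).** *For every $p\in\mathcal P$ and every policy $\pi$, there is a Markov policy $\pi'$ with*
$$|\hat J(\pi')-J_p(\pi)|\le\Gamma U_p(\pi),\qquad|\hat C(\pi')-C_p(\pi)|\le\Gamma U_p(\pi),\qquad\hat U(\pi')\le2\Gamma U_p(\pi).$$

*Proof.* Run $\pi$ under $p$ to obtain $(s_t,a_t)$. Start a second process at $\hat s_0=s_0$, and drive it under $\hat p$ with the same actions. Couple the two transitions optimally at each step. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

By the triangle inequality, $e_t=\mathbb E|s_t-\hat s_t|$ satisfies
$$e_{t+1}\le\mathbb Eu(s_t,a_t)+\ell e_t,\qquad e_0=0.$$
Hence $\sum_t\gamma^te_t\le\Gamma U_p(\pi)$. Let $\pi'$ reproduce the laws of $(\hat s_t,a_t)$. The claims follow because $r,c,u$ are 1-Lipschitz. ∎

**Lemma B.2 (Transfer).** *Let $\pi$ be Markov, with $\|\pi_t(\cdot|s)-\pi_t(\cdot|s')\|_1\le k_t|s-s'|$ for a nonincreasing sequence $k_t$. Put $L_t=\Gamma(1+\Gamma k_t/2)$. Then, for every $p\in\mathcal P$,*
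$$\max\big\{|J_p(\pi)-\hat J(\pi)|,\ |C_p(\pi)-\hat C(\pi)|\big\}\le\sum_t\gamma^{t+1}L_{t+1}\,\mathbb E_{\hat p,\pi}u(s_t,a_t).$$
*Over a finite horizon, take $L_H=0$.*

*Proof.* Let $V_t$ be the reward-to-go or cost-to-go of $\pi$ under $p$. Action values lie in $[0,\Gamma]$, so
$$\operatorname{Lip}(V_t)\le\Gamma k_t/2+1+\gamma\ell\operatorname{Lip}(V_{t+1}).$$
Backward induction over truncated horizons, followed by a uniform limit, gives $\operatorname{Lip}(V_t)\le L_t$. By telescoping, the simulated value minus the real value equals
$$\sum_t\gamma^{t+1}\,\mathbb E_{\hat p,\pi}\big[(\hat pV_{t+1}-pV_{t+1})(s_t,a_t)\big].$$
Finally, $|\hat pV_{t+1}-pV_{t+1}|\le L_{t+1}u$. ∎

**Lemma B.3 (Soft planning).** *Let $f_t$ be uniformly bounded rewards that are $K_t$-Lipschitz in the state, with $K_t$ nonincreasing. For an admissible schedule, $\mathcal E(\pi)+\mathbb E_{\hat p,\pi}\sum_t\gamma^tf_t$ is maximized by $\pi_t(a|s)\propto\exp(Q_t(s,a)/\tau_t)$, where*
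$$Q_t=f_t+\gamma\hat pV_{t+1},\qquad V_t(s)=\tau_t\ln\sum_ae^{Q_t(s,a)/\tau_t}.$$
*This policy satisfies*
$$\|\pi_t(\cdot|s)-\pi_t(\cdot|s')\|_1\le(\Gamma K_t/\tau_t)\,|s-s'|.$$
*It depends continuously on $(f_t)$, with both measured uniformly over times and states.*

*Proof.* These are the soft Bellman equations (see Geist et al., 2019). The temperatures are bounded by $\omega_0$, so the equations define a $\gamma$-contraction on bounded functions of $(t,s)$. Optimality follows by telescoping and the Gibbs variational principle.

Log-sum-exp is 1-Lipschitz in the supremum norm. Hence $\operatorname{Lip}(Q_t)\le K_t+\gamma\ell\operatorname{Lip}(Q_{t+1})$, and value iteration gives $\operatorname{Lip}(Q_t)\le\Gamma K_t$.

The derivative of softmax in a direction $z$ has $\ell_1$ norm $\mathbb E_\pi|z-\mathbb E_\pi z|\le\|z\|_\infty$. So softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, which gives the stated bound. It also gives continuity, since changing the rewards by at most $\eta$ changes each $Q_t$ by at most $\Gamma\eta$. ∎

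### B.2 Proof of Theorem 4.2

**The target is nearly optimal.** Let $p$ be $\varepsilon$-covered. Apply Lemma B.1 to $\pi^\star$ and $\pi^-$, and mix the resulting policies with weight $3\Delta/\zeta$ on the second. The mixture has $\hat U\le\hat\varepsilon$ and
$$\hat C\le d+\hat\varepsilon-3\Delta\le d-2\Delta.$$
So Step 1 of the algorithm is feasible, and
$$v\ge J_p^\star-\Delta-3\Gamma\Delta/\zeta.\tag{2}$$

**The minimizer has $\lambda<e^R$.** By (1), every policy feasible in Step 1 satisfies $\lambda\hat U^\omega\le e^R\omega_0\hat\varepsilon\le1$. Substituting such policies into $\Psi$, with $\hat J\to v$, gives
$$\Psi(\lambda,\theta)\ge\beta\ln\lambda-1+(\theta_1+\theta_2)\Delta.$$
The inner maximum is a finite convex function on $\mathbb R^3$, hence continuous, so a minimizer exists. Since $\Psi(1,0)\le B$, the minimizer satisfies
$$\beta\ln\lambda+(\theta_1+\theta_2)\Delta\le B+1<\beta R.$$
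Consequently,
$$\lambda<e^R,\qquad\theta_1+\theta_2\le\beta R/\Delta\le R/\delta\le\omega_t\quad\text{for all }t.\tag{3}$$

**First-order conditions.** The inner maximizer is given by Lemma B.3 with $f_t=\theta_1r-\theta_2c-\lambda\omega_tu$. Evaluated at this policy, the vector
$$\big(-\hat U^\omega,\ \hat J-v+\Delta,\ d-\Delta-\hat C\big)$$
is a subgradient of the inner maximum, and it varies continuously with $(\lambda,\theta)$. A convex function with a continuous selection of subgradients is differentiable.

By (3), each of the three coordinates can be increased at the minimizer. All three partial derivatives of $\Psi$ are therefore nonnegative there, which means
$$\lambda\hat U^\omega(\tilde\pi)\le\beta,\qquad\hat J(\tilde\pi)\ge v-\Delta,\qquad\hat C(\tilde\pi)\le d-\Delta.\tag{4}$$

**Transfer.** By (3), $f_t$ is $2\lambda\omega_t$-Lipschitz. Lemma B.3 gives $k_t=2\Gamma\lambda\omega_t/\tau_t$, which is nonincreasing. By (1), the constants of Lemma B.2 satisfy
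$$L_{t+1}\le2\Gamma^3\lambda\,\omega_{t+1}/\tau_{t+1}\le2\Gamma^3\delta\lambda\,\omega_t.$$
For every $p\in\mathcal P$, the real reward and cost of $\tilde\pi$ thus differ from their simulated values by at most
$$2\Gamma^3\delta\,\lambda\hat U^\omega(\tilde\pi)\le2\Gamma^3\delta\beta=\Delta.$$
With (4), this gives $C_p(\tilde\pi)\le d$ and $J_p(\tilde\pi)\ge v-2\Delta$. The reward bound follows from (2), because $\Gamma/\zeta\ge1$.

If the horizon is infinite and the schedule is constant, the unique bounded solution of the soft Bellman equations does not depend on $t$. So $\tilde\pi$ is stationary. ∎

### B.3 Proof of Theorem 4.1: Upper Bounds

We apply Theorem 4.2 to three schedules. In each case $\Delta\to0$, so $\Delta\le\zeta/3$ for small $\varepsilon$.

**Part 1.** Take $\delta=1$, $\tau_t=1$ and $\omega_t=R=\frac12\ln(1/\hat\varepsilon)$. Then (1) holds because $Re^R\le e^{2R}$. Since $B\le\Gamma\ln|\mathcal A|$, the loss is at most
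$$\frac{24\,\Gamma^4(\Gamma\ln|\mathcal A|+2)}{\zeta\ln(1/\hat\varepsilon)}.$$

**Parts 2 and 3.** Let $T$ be the largest integer with $Te^T\gamma^{-T(T+1)/2}\hat\varepsilon\le1$. Taking logarithms shows that $T=T_\varepsilon-O(1)$, where
$$T_\varepsilon=\sqrt{2\ln(1/\varepsilon)/\ln(1/\gamma)}.$$
Set
$$\delta=\gamma^T,\qquad R=T,\qquad\tau_t=\gamma^{-\min(t,T)},\qquad\omega_t=T\gamma^{-T-\binom{(T-t)_+}{2}}.$$
The first condition in (1) is immediate, and the third follows from the choice of $T$. The second holds with equality, since $\omega_{t+1}/\omega_t$ equals $\gamma^{T-t-1}$ for $t<T$ and 1 afterwards.

Here $B\le(T+\Gamma)\ln|\mathcal A|$, so $\beta=O(1)$. Hence $\Delta=O(\gamma^{T_\varepsilon})$, and $\gamma^{T_\varepsilon}=\exp(-\sqrt{2\ln(1/\gamma)\ln(1/\varepsilon)})$.

**Part 4.** Take $R=1$, $\tau_t=1$, $\delta=(e\hat\varepsilon)^{1/H}$ and $\omega_t=\delta^{t-H}$ for $t<H$. Then (1) holds for all indices below $H$, and $\Delta=O(\varepsilon^{1/H})$. ∎

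### B.4 Proof of Theorem 4.1: Lower Bounds

**The construction.** Fix $N\ge1$, widths $0<w_0\le\dots\le w_N\le1/4$ with $w_0\le\varepsilon$, and a distribution $q$ on $\{1,\dots,N\}$. Put $\alpha_h=w_{h-1}/w_h$.

The states are a root, an absorbing sink, and a ladder of $N$ rungs. Rung $h$ consists of two states $(h,\sigma)$, $\sigma=\pm1$, at distance $w_h$. All other distances are 1. The actions are $\pm1$, duplicated if $|\mathcal A|>2$. The process starts at the root, and the budget is $d=1$.

- At the root, action $-1$ gives $r=c=0$ and leads to the sink. Action $+1$ gives $r=c=1$ and enters the ladder at a rung drawn from $q$.
- At $(h,\sigma)$, action $a$ gives $c=\frac12+\frac a4$ and $r=c-w_N\mathbf 1\{h=N,\ a\ne\sigma\}$. The process then moves to rung $h+1$, or to the sink if $h=N$.
- At the sink, $r=c=0$.

Let $\sigma_h,a_h,t_h$ be the sign, action and time at rung $h$, when it is visited. Let $M_h$ be the indicator that rung $h$ is visited and $a_h\ne\sigma_h$. Let $M_0$ be the indicator of entering at rung 1. Simulator $\xi\in\Xi=[-\kappa,\kappa]^N$ draws the sign on arrival at rung $h$ according to
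$$\mathbb P(\sigma_h=\sigma\mid\text{past})=\tfrac12\big(1+\xi_h\alpha_hM_{h-1}\sigma\big).$$
This defines a time-homogeneous Markov kernel.

**The assumptions hold.** The largest disagreement $u=\max_{\xi,\xi'}D_W(\hat p_\xi,\hat p_{\xi'})$ equals $\kappa q_1w_0$ for the entering action. It equals $\kappa w_h\mathbf 1\{a\ne\sigma\}$ on rungs $h<N$, and it vanishes elsewhere.

For states at distance 1, the Lipschitz conditions follow from boundedness. For the two states of rung $h$, the costs agree, the rewards differ by at most $w_h$, and both $u$ and the kernels differ by at most $\kappa w_h$. So Assumption 3.1 holds, and every simulator lies in $\mathcal P$.

The states can also be placed on the real line. Let $x_h=4^{N+1-h}$ for $0\le h\le N$, and $x_{N+1}=0$. Put the root at $x_0$, rung $h$ at $\{x_h,x_h+w_h\}$, and the sink at $x_{N+1}$. Two states on levels $h<h'$ are then at distance at least $x_{h+1}+1$, and all their successors lie in $[0,x_{h+1}+1]$. The Lipschitz conditions again hold.

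Under any simulator, $J\le C$ for every policy. The policy that always plays $a=\sigma$ has $J=C$ and $U\le w_0$. A suitable entry probability makes its cost exactly 1, so it is optimal. The policy that never enters has $C=U=0$. Thus every simulator is $\varepsilon$-covered and has optimal value 1.

**Two inequalities.** Fix a policy $\pi$, and let $g$ be its entry probability. Write $J_\xi,C_\xi$ for its values under $\hat p_\xi$. All expectations below are under $\hat p_0$, which we take as the real system.

If $g<(1-\gamma)/2$, then $J_0<1/2$ and the loss exceeds $1/2$. We may therefore assume $g\ge(1-\gamma)/2$. Define
$$G=\max_\xi C_\xi-J_0=\big(\max_\xi C_\xi-C_0\big)+(C_0-J_0).$$
Both terms on the right are nonnegative. The loss $1-J_0$ plus the violation $(\max_\xi C_\xi-1)_+$ is at least $G$, so it suffices to bound $G$ from below. The second term gives
$$G\ge w_N\,\mathbb E[\gamma^{t_N}M_N].\tag{5}$$

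For the first term, take $\xi_h=\kappa$ and all other coordinates zero. The likelihood ratio of a trajectory relative to $\hat p_0$ is $1+\kappa\alpha_hM_{h-1}\sigma_h$. The total discounted cost is a function of the root action and the entry rung, plus $\frac14\sum_j\gamma^{t_j}a_j$ over the visited rungs. Since $\sigma_h$ is a fair sign given everything that precedes it, all terms determined before it have zero contribution. Hence
$$G\ge\frac{\kappa\alpha_h}{4}\sum_{j=h}^N\mathbb E\big[\gamma^{t_j}M_{h-1}\sigma_ha_j\big],\qquad h=1,\dots,N.\tag{6}$$

**Policies without memory.** Suppose that $\pi$ is stationary, or that $\pi$ is Markov and $q_1=1$. Given the entry rung, the pairs $(\sigma_j,a_j)$ are then independent under $\hat p_0$, and their laws do not depend on the entry rung.

Let $m_j$ be the probability that $a_j\ne\sigma_j$ given a visit to rung $j$, and set $m_0=1$. The terms with $j>h$ in (6) vanish, leaving
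$$G\ge\frac{\kappa\alpha_h}4\,\mathbb E[\gamma^{t_h}M_{h-1}]\,(1-2m_h).\tag{7}$$
Either $m_N>1/4$, in which case we use (5), or some $h\ge1$ has $m_{h-1}>1/4\ge m_h$, in which case we use (7).

**Part 1.** Take $N=\lceil\log_2(1/\varepsilon)\rceil$, $w_h=2^{h-N}/4$ and $q$ uniform. Counting only trajectories that enter at rung $N$, or at rung $\max(h-1,1)$, we have
$$\mathbb E[\gamma^{t_N}M_N]\ge\frac{g\gamma m_N}N,\qquad\mathbb E[\gamma^{t_h}M_{h-1}]\ge\frac{g\gamma^2m_{h-1}}N.$$
In both cases, $G\ge\kappa g\gamma^2/(64N)=\Omega(1/\ln(1/\varepsilon))$.

**Part 2.** Take $q_1=1$, $N=\lceil T_\varepsilon\rceil+1$, $w_N=1/4$ and $\alpha_h=\gamma^{N-h}$. Then $w_0=\gamma^{N(N-1)/2}/4\le\varepsilon$. Moreover, $t_h=h$ and $\mathbb EM_h=gm_h$. In both cases, $G\ge\kappa g\gamma^N/32=\Omega(\gamma^{T_\varepsilon})$.

**Policies with memory.** Now let $\pi$ be arbitrary, and take $q_1=1$. Such a policy can offset the cost of one rung on later rungs, but only by playing $a_j\ne\sigma_j$ there. Indeed, $a_j=\sigma_j(1-2M_j)$ on visited rungs, so for $j\ge h$,
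$$\mathbb E[M_{h-1}\sigma_ha_j]\ge\mathbf 1\{j=h\}\,\mathbb EM_{h-1}-2\,\mathbb EM_j.$$
Put $Y_h=\sum_{j=h}^N\gamma^j\,\mathbb EM_j$ and $b=1+2/\gamma$. Then (6) gives $\gamma(Y_{h-1}-Y_h)-2Y_h\le4G/(\kappa\alpha_h)$, that is,
$$Y_{h-1}\le bY_h+\frac{4G}{\gamma\kappa\alpha_h}.$$
By (5), $Y_N\le G/w_N$. Since $Y_0\ge g$, iterating yields
$$g\le G\left(\frac{b^N}{w_N}+\frac4{\gamma\kappa}\sum_{h=1}^N\frac{b^{h-1}}{\alpha_h}\right).\tag{8}$$

**Part 3.** Take $N=\lceil\sqrt{2\ln(1/\varepsilon)/\ln b}\,\rceil+1$, $w_N=1/4$ and $\alpha_h=b^{h-N}$. Then $w_0=b^{-N(N-1)/2}/4\le\varepsilon$. Since $\gamma b>2$, (8) gives
$$G\ge\frac{\kappa g}{6Nb^N}=\exp\Big(-(1+o(1))\sqrt{2\ln b\,\ln(1/\varepsilon)}\Big).$$

**Part 4.** For $\varepsilon\le4^{-H}$, take $N=H-1$ and $w_h=\varepsilon^{1-h/H}$. The last rung is visited at time $H-1$, and $\alpha_h=w_N=\varepsilon^{1/H}$. Thus (8) gives $G=\Omega(\varepsilon^{1/H})$. ∎

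### B.5 Proof of Proposition 5.1

Let $\lambda=\gamma/(1-\gamma(\ell+\kappa))$. Let $V$ be the optimal value function for the reward $r-\lambda u$ under $\hat p$, and let $\tilde\pi$ be greedy with respect to $V$. Value iteration gives $\operatorname{Lip}(V)\le\Gamma(1+\lambda\kappa)=\lambda/\gamma$. At the greedy action, every $p\in\mathcal P$ therefore satisfies
$$V=r-\lambda u+\gamma\hat pV\le r+\gamma pV.$$
Iterating gives $J_p(\tilde\pi)\ge\mathbb EV(s_0)$. For any policy $\pi$, let $\pi'$ be the policy from Lemma B.1. Then
$$\mathbb EV(s_0)\ge\hat J(\pi')-\lambda\hat U(\pi')\ge J_p(\pi)-(1+2\lambda)\Gamma\,U_p(\pi).\qquad∎$$
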